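\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Time Inconsistency in Mean-Risk\\ Portfolio Selection with Moving Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor with nonnegative wealth keeps her conditional expected terminal wealth equal to her current wealth compounded at a required rate. She minimizes the expected loss from missing this moving target. We compare the risk of her equilibrium strategy with that of the best precommitted strategy meeting the same moving target, for every loss $h(x)=h_+(x^+)^p+h_-(x^-)^p$ with $p\ge1$. If $p>1$ and $h_\pm>0$, the ratio of the two risks is bounded by a constant that depends only on $h$. The same constant serves for all markets, all horizons and all finite sets of review dates, and it allows convex constraints on returns. It equals one only for the variance. For $p\ge2$ and $h_\pm>0$ such a bound also holds under continuous review, for every strictly positive equilibrium whose risk per unit of wealth is bounded. For all the remaining losses, which include expected shortfall below the target and semivariance, the ratio is unbounded over Brownian markets with bounded random coefficients.
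\end{abstract}

\tableofcontents

\section{Introduction}

A control problem is time inconsistent when the plan that is best today stops being best later. Since Strotz \cite{Strotz}, the usual response has been to regard the decision maker at different dates as different players and to look for an equilibrium among them. In continuous time this programme was developed by Bj\"ork, Khapko and Murgoci \cite{BKM}, Hu, Jin and Zhou \cite{HJZ} and Yong \cite{Yong}, among others. Possama\"i and Rodriguez Polo \cite{PR} give recent results for criteria that depend on the current state.

The definition of an equilibrium does not say that it performs well, and it may not. Consider mean-variance selection in a Black--Scholes market with Sharpe ratio $\theta$. At equal means, the equilibrium of Basak and Chabakauri \cite{BC} has $(e^{\theta^2T}-1)/(\theta^2T)$ times the variance of the efficient portfolio of Zhou and Li \cite{ZL}. Vigna \cite{Vigna} compares these solutions further, and Zhang \cite{Zhang} gives a problem whose equilibrium is strictly beaten at every date by one other strategy. The closest positive result that we know is due to Kleinberg, Oren and Raghavan \cite{KOR}. They show that an agent with present bias $b$ who plays an equilibrium in a shortest path problem pays at most $b$ times the optimal cost.

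Jin and Yang \cite{JY} proposed a portfolio problem in which the target moves with wealth. At each time $t$ the investor requires $\E_t[X_T]=X_te^{\int_t^T\mu_sds}$ and minimizes $\E_t[h(X_T-\E_tX_T)]$. They gave sufficient conditions for equilibrium when $h$ is $x^2/2$, $-x^3/3$, $x^4/4$ or $x^-$, and they offered the equilibrium as a substitute for an optimal control. He and Jiang \cite{HJ} later solved the case of the variance with deterministic coefficients in closed form. We know of no result on how good the substitute is for other losses in random markets.

In this paper we settle that question, up to constants, for all nonnegative convex losses that are positively homogeneous. These include the three convex examples of \cite{JY}. If the loss has degree $p>1$ and penalizes both sides of the target, then equilibrium risk is within a universal factor of the least risk attainable by commitment. The committed investor is also required to meet the moving target. For every other loss in the class there is no such factor. Thus the quartic investor of \cite{JY} is protected against her own time inconsistency in every market, and the shortfall investor is not.

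The induction used in \cite{KOR} does not work here, because it loses a factor at every review date. We start the game where the equilibrium performs worst, and follow a competitor until the two wealth processes separate. Adding the players' optimality conditions up to that time produces sums whose integrands depend on terminal wealth, and we show that these sums still have martingale cancellation. Two ideas are borrowed. Adding up one-step optimality conditions is the method of Awerbuch et al.\ \cite{Aw} for greedy load balancing. Separating variables by a Fourier transform in the logarithm of a ratio is a device from operator theory, used for example by Potapov and Sukochev \cite{PS}.

Section 2 sets the problem, states the main results and proves three auxiliary lemmas. Section 3 proves the bound for finitely many review dates, together with existence and uniqueness of the equilibrium under a feasibility condition. Section 4 treats continuous review. Section 5 treats the variance and the one-sided losses, and Section 6 treats $h(x)=x^-$. Section 7 concludes.

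\section{Problem setting}

\subsection{Notation}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)_{t\le T}$. We write $\E_t$ for conditional expectation and $\|\cdot\|_p$ for the norm of $L^p(\Pp)$. A \emph{loss function} is
\begin{equation}\label{eq:h}
h(x)=h_+(x^+)^p+h_-(x^-)^p,\qquad p\ge1,\quad h_\pm\ge0,\quad h_++h_->0 .
\end{equation}
It is \emph{two-sided} if $h_+h_->0$. Unless we say otherwise, $C$ and $c$ are positive constants that depend only on $h$, and $\asymp$ denotes a two-sided bound with such constants.

For a sequence $M$ we put $\Delta M_k=M_k-M_{k-1}$, $\overline M=\max_k|M_k|$ and $[M]_k=\sum_{j\le k}(\Delta M_j)^2$. We use the inequalities of Burkholder--Davis--Gundy (BDG) and Doob \cite{DM}. For a martingale with $M_0=0$ they give $\|\overline M\|_\rho\asymp\|[M]_n^{1/2}\|_\rho$ if $1\le\rho<\infty$, and $\|\overline M\|_\rho\asymp\|M_n\|_\rho$ if $1<\rho<\infty$. The constants depend only on $\rho$.

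\subsection{Motivation of the problem}

A \emph{market} consists of bounded progressively measurable processes $r$, $\theta$ and $\sigma$, with $\sigma^{-1}$ bounded, and a bounded deterministic required return $\mu$. Wealth follows
\[
dX_t=(r_tX_t+\pi_t^\top\sigma_t\theta_t)\,dt+\pi_t^\top\sigma_t\,dW_t .
\]
As in \cite{JY}, put $Y_t=X_te^{\int_t^T\mu_sds}$ and $u_t=e^{\int_t^T\mu_sds}\sigma_t^\top\pi_t$. The moving target is met at all times exactly when $Y$ is a martingale, and then
\begin{equation}\label{eq:adm}
dY_t=u_t^\top dW_t,\qquad u_t^\top\theta_t=(\mu_t-r_t)Y_t .
\end{equation}
We call $Y$ \emph{admissible} if it is a nonnegative martingale satisfying \eqref{eq:adm}. Its risk at time $t$ is
\[
J(t;Y)=\E_t[h(Y_T-Y_t)] .
\]
Nonnegativity costs nothing when initial wealth is positive. Stopping $Y$ at zero preserves \eqref{eq:adm} and, by Jensen's inequality, does not increase the risk.

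An investor who can commit minimizes $J(0;\cdot)$ over admissible processes. Her later selves measure deviations from $Y_t$ instead of $Y_0$, and in general they will not follow her plan. We want to know how much risk this adds.

\subsection{Definition of equilibrium}

Fix review dates $0=t_0<\dots<t_n=T$. The self at $t_{k-1}$ manages the portfolio until $t_k$. By homogeneity her problem does not depend on the size of her wealth, so she chooses the return $Y_{t_k}/Y_{t_{k-1}}$. Only the following structure matters.

\begin{defn}\label{def:eq}
A \emph{review problem} consists of a filtration $(\mathcal G_k)_{k=0}^n$ on an arbitrary probability space and convex sets $\mathcal Z_1,\dots,\mathcal Z_n$. Each $Z\in\mathcal Z_k$ is nonnegative and $\mathcal G_k$-measurable, with $\E_{k-1}Z=1$. Here $\E_k=\E[\,\cdot\,|\mathcal G_k]$. A \emph{plan} is a sequence $Z_k\in\mathcal Z_k$, and its remaining returns are $R_k=Z_{k+1}\cdots Z_n$, with $R_n=1$. The plan is an \emph{equilibrium} if for every $k$ and every $Z'\in\mathcal Z_k$,
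\begin{equation}\label{eq:eq}
\E_{k-1}h(Z_kR_k-1)\le\E_{k-1}h(Z'R_k-1)\quad\text{a.s.}
\end{equation}
\end{defn}

A market with review dates gives a review problem. We take $\mathcal G_k=\mathcal F_{t_k}$ and let $\mathcal Z_k$ be the set of terminal values of admissible processes on $[t_{k-1},t_k]$ that start from $1$. The definition also covers prices with jumps, convex constraints on portfolio proportions, and targets that are checked only at the review dates.

After a deviation, later selves keep their proportions, as in the feedback formulation of \cite{BKM,HJ}. In \cite{JY} they keep their money positions. We cannot use that convention, because by \eqref{eq:adm} a changed wealth with unchanged positions misses the target wherever $\mu\ne r$.

\subsection{Main results}

\begin{thm}\label{thm:main}
Let $h$ be two-sided with $p>1$. There is a constant $C_h$, depending only on $h$, with the following property. In every review problem, every equilibrium $(Z_k)$ and every plan $(Z'_k)$ satisfy
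\[
\E_k\,h(Z_{k+1}\cdots Z_n-1)\le C_h\,\E_k\,h(Z'_{k+1}\cdots Z'_n-1)\quad\text{a.s.},\qquad 0\le k<n .
\]
\end{thm}

For these losses, Proposition \ref{prop:exist} shows that there is exactly one equilibrium for each finite set of review dates in any market with $|\theta|$ bounded away from zero.

Define the \emph{price of time inconsistency} $\mathcal P(h)$ as the least $C\ge1$ such that $J(0;Y)\le C\,J(0;N)$ for every horizon, market and finite set of review dates, every equilibrium $Y$, and every admissible $N$ with $N_0=Y_0=1$. Put $\mathcal P(h)=\infty$ if there is no such $C$.

\begin{thm}\label{thm:tri}
Let $h$ be a loss function \eqref{eq:h}.
\begin{enumerate}
\item[(i)] If $h$ is a multiple of $x^2$, then $\mathcal P(h)=1$.
\item[(ii)] If $h$ is any other two-sided loss with $p>1$, then $1<\mathcal P(h)<\infty$.
\item[(iii)] If $p=1$ or $h_+h_-=0$, then $\mathcal P(h)=\infty$.
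\end{enumerate}
\end{thm}

The upper bound in (ii) is a case of Theorem \ref{thm:main}. Indeed, an admissible $N$ defines a plan by $Z_k'=N_{t_k}/N_{t_{k-1}}$ where $N_{t_{k-1}}>0$ and $Z'_k=Z_k$ elsewhere. The other assertions are proved in Sections 5 and 6. The examples there have one stock and a bounded random interest rate.

\subsection{Three lemmas for two-sided losses}

From here to the end of Section 4, $h$ is two-sided, $p>1$ and $g=h'$. Put $\beta_0=\frac12\min(1,p-1)$.

\begin{lem}\label{lem:sep}
There are a finite measure $\nu$ and continuous real functions $A_\lambda,B_\lambda$, depending measurably on $\lambda$, such that for all $x,y\in\R$,
\begin{gather}
g(x-y)-g(x)=\int A_\lambda(x)B_\lambda(y)\,\nu(d\lambda),\label{eq:sep}\\
|A_\lambda(x)|\le|x|^{p-1-\beta},\qquad |B_\lambda(y)|\le|y|^{\beta}.\notag
\end{gather}
Here $\beta=\beta(\lambda)\in\{\beta_0,\ p-1-\beta_0,\ p-1\}$, and $A_\lambda\equiv1$ when $\beta=p-1$.
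\end{lem}

\begin{proof}
The term $g(-y)$ has the required form with $\beta=p-1$. It remains to treat
\[
\Phi(x,y)=g(x-y)-g(x)-g(-y),
\]
which vanishes on both axes. By homogeneity, on each open quadrant we can write
\[
\Phi(x,y)=\big(|x|^{p-1-\beta_0}|y|^{\beta_0}+|x|^{\beta_0}|y|^{p-1-\beta_0}\big)\,\phi(\log|y|-\log|x|).
\]
For $|y|\le|x|/2$, both $\Phi$ and $y\,\partial_y\Phi$ are bounded by $C|x|^{p-1}|y/x|^{2\beta_0}$. The same holds with $x$ and $y$ interchanged. Hence $|\phi(t)|+|\phi'(t)|\le Ce^{-\beta_0|t|}$ for $|t|\ge1$. On $[-1,1]$ the function $\phi$ is absolutely continuous, with $|\phi'(t)|\le C(1+|t|^{p-2})$.

Since $p>1$, it follows that $\phi\in L^1$ and $\phi'\in L^\rho$ for some $\rho\in(1,2]$. The Hausdorff--Young inequality gives $\omega\hat\phi(\omega)\in L^{\rho/(\rho-1)}$. As $\hat\phi$ is bounded and $1/\omega$ lies in $L^\rho$ on $\{|\omega|>1\}$, H\"older's inequality gives $\hat\phi\in L^1$. By Fourier inversion,
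\[
\phi(\log|y|-\log|x|)=\frac1{2\pi}\int_\R|\hat\phi(\omega)|\cos\big(\omega\log|y|-\omega\log|x|+\arg\hat\phi(\omega)\big)\,d\omega .
\]
The cosine is a sum of two products of a function of $x$ and a function of $y$, each bounded by $1$. The indicator of a quadrant is also such a product. Summing over the quadrants gives \eqref{eq:sep}.
\end{proof}

The next lemma bounds a sum whose integrand is not adapted. The bound does not depend on the number of terms.

\begin{lem}\label{lem:ant}
Let $M,N$ be martingales in $L^p$, and let $(e_k)$ be adapted with $|e_k|\le1$. Then
\[
\E\Big|\sum_{k=1}^ne_{k-1}\,g(M_n-M_{k-1})\,\Delta N_k\Big|\le C\|M_n\|_p^{p-1}\|N_n-N_0\|_p .
\]
\end{lem}

\begin{proof}
Insert \eqref{eq:sep}. Since $p/(1+\beta)\ge1$, the inequalities of H\"older and BDG give
\begin{align*}
\E\Big|A_\lambda(M_n)\sum_ke_{k-1}B_\lambda(M_{k-1})\Delta N_k\Big|
&\le C\|M_n\|_p^{p-1-\beta}\,\big\|\overline M^{\,\beta}[N]_n^{1/2}\big\|_{p/(1+\beta)}\\
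&\le C\|M_n\|_p^{p-1-\beta}\,\|\overline M\|_p^\beta\,\big\|[N]_n^{1/2}\big\|_p .
\end{align*}
The term $g(M_n)\sum_ke_{k-1}\Delta N_k$ satisfies the same bound with $\beta=0$. Apply Doob and BDG, and integrate in $\lambda$.
\end{proof}

The last lemma is a form of the classical estimate for integrals against BMO semimartingales. We include a proof.

\begin{lem}\label{lem:bmo}
On any filtered probability space, let $V$ be a supermartingale with $0\le V\le2$, and let $(e_k)$ be adapted. For $1\le\rho<\infty$,
\[
\Big\|\sum_ke_{k-1}\Delta V_k\Big\|_\rho\le C_\rho\|\overline e\|_\rho .
\]
\end{lem}

\begin{proof}
Write the Doob decomposition as $V=V_0+M-I$. Then $\E_k(I_n-I_k)\le2$, so the energy inequality \cite{DM} gives $\E_k(I_n-I_k)^m\le m!\,2^m$. Hence the conditional moments of $M_n-M_k$ are bounded too. By BDG, any transform of $V$ with multipliers bounded by $1$, started at a stopping time, has conditional $2\rho$-th moment at most $C_\rho$.

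For $i\in\mathbb Z$, let $\sigma_i$ be the first $k$ with $|e_k|>2^i$, and put $\Sigma_i=\sum_{\sigma_i<k\le\sigma_{i+1}}e_{k-1}\Delta V_k$. The sum in the lemma equals $\sum_{2^i<\overline e}\Sigma_i$, and
\[
\E|\Sigma_i|^{2\rho}\le C_\rho2^{2i\rho}\,\Pp(\overline e>2^i).
\]
H\"older's inequality gives $|\sum_i\Sigma_i|^\rho\le C_\rho\sum_{2^i<\overline e}|\Sigma_i|^\rho(\overline e/2^i)^{1/4}$. By Cauchy--Schwarz, the expectation of the right side is at most
\[
C_\rho\sum_i2^{i\rho}\,\E\big[(\overline e/2^i)^{1/2};\ \overline e>2^i\big]\le C_\rho\,\E\,\overline e^{\,\rho}.\qedhere
\]
\end{proof}

\section{Two-sided loss functions with $p>1$}

\subsection{Transformation of the problem}

Fix an equilibrium $(Z_k)$ and a plan $(Z'_k)$. Put $Y_k=Z_1\cdots Z_k$ and $N_k=Z_1'\cdots Z_k'$, so that $Y_0=N_0=1$. We do not assume that $\mathcal G_0$ is trivial. It is enough to prove
\begin{equation}\label{eq:goal}
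\|Y_n-1\|_p\le C\|N_n-1\|_p\qquad\text{whenever }N_n\in L^p .
\end{equation}
Theorem \ref{thm:main} then follows by starting at date $k$ and conditioning on an arbitrary event in $\mathcal G_k$.

So assume $N_n\in L^p$. With $R_k$ the remaining returns of the equilibrium, define
\[
G_k=N_kR_k,\qquad S_k=G_k-N_k,\qquad H_k=\E_kh(R_k-1).
\]
Thus $G_k$ is the terminal wealth obtained by following the competitor until $k$ and the equilibrium afterwards. We have $G_0=Y_n$, $G_n=N_n$, $S_0=Y_n-1$, $S_n=0$ and $\E_kh(S_k)=N_k^pH_k$, with $0\cdot\infty=0$.

Apply \eqref{eq:eq} to $Z_k+s(Z'_k-Z_k)$, where $0\le s\le1$, and multiply by $N_{k-1}^p$. This gives
\[
\E_{k-1}h(S_{k-1})\le\E_{k-1}h(S_{k-1}+s\,\Delta G_k).
\]
Taking $s=1$ yields $\E_{k-1}G_{k-1}^p\le C\,\E_{k-1}[G_k^p+N_n^p]$. By backward induction,
\begin{equation}\label{eq:crude}
\E_kG_k^p\le C^n\,\E_kN_n^p .
\end{equation}
In particular every $G_k$ lies in $L^p$. We may therefore let $s\downarrow0$, and we obtain
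\begin{equation}\label{eq:VI}
\E_{k-1}\big[g(S_{k-1})\,\Delta G_k\big]\ge0 .
\end{equation}
From now on the equilibrium property is used only through \eqref{eq:crude} and \eqref{eq:VI}.

We shall use the following operation. Let $F\in\mathcal G_j$ have positive probability, with $N_j$ bounded away from zero on $F$. To \emph{restart} at $(j,F)$ means to replace $\Pp$ by $\Pp(\cdot|F)$, $N_k$ by $N_k/N_j$ and $Y_k$ by $Z_{j+1}\cdots Z_k$ for $k\ge j$, and to rename $j$ as $0$. This divides $G$ and $S$ by $N_j$. It preserves \eqref{eq:VI} and every other conditional inequality that is homogeneous in $(N,G,S)$.

Call a stopping time $\tau\le n$ \emph{tame} if $Y_k/3<N_k<3Y_k$ for all $k<\tau$. For such $k$ we put $U_k=N_k/Y_k$, and then
\begin{equation}\label{eq:U}
G_k=U_kY_n,\qquad S_k=U_k(Y_n-Y_k).
\end{equation}
Let $D(x,y)=h(x)-h(y)-g(y)(x-y)$ and $\chi(x)=|x|^{p/2}\operatorname{sgn}x$. We have the standard equivalences
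\begin{equation}\label{eq:breg}
D(x,y)\asymp(|x|+|x-y|)^{p-2}(x-y)^2\asymp|\chi(x)-\chi(y)|^2 .
\end{equation}
To check them, restrict by homogeneity to $|x|+|y|=1$. There all three expressions are continuous and vanish only at $x=y=\pm\frac12$, where Taylor's formula applies.

\begin{prop}\label{prop:energy}
For every tame stopping time $\tau$,
\[
\E h(S_0)+c\,\E\sum_{1\le k\le\tau}|\chi(S_k)-\chi(S_{k-1})|^2\le\E h(S_\tau)+C\|Y_n-1\|_p^{p-1}\|N_n-1\|_p .
\]
\end{prop}

\begin{proof}
We have
\[
h(S_k)-h(S_{k-1})=D(S_k,S_{k-1})+g(S_{k-1})\Delta G_k-g(S_{k-1})\Delta N_k .
\]
Sum over $k\le\tau$ and take expectations. Use \eqref{eq:breg} for the first term and \eqref{eq:VI} for the second. By \eqref{eq:U}, $g(S_{k-1})=U_{k-1}^{p-1}g(Y_n-Y_{k-1})$ for $k\le\tau$. So Lemma \ref{lem:ant}, with $M=Y-1$ and $e_k=\one_{k<\tau}(U_k/3)^{p-1}$, bounds the third term.
\end{proof}

\subsection{Details of the estimate for large risk}

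The first step compares uncentred moments. It already proves the theorem when the competitor's risk is at least one.

\begin{prop}\label{prop:large}
There is a constant $C_1$, depending only on $h$, such that for all $k$,
\[
\E_kG_k^p\le C_1\E_kN_n^p\qquad\text{and}\qquad\E_kh(S_k)\le C_1\E_kN_n^p .
\]
\end{prop}

\begin{proof}
The second inequality follows from the first after enlarging $C_1$. Let $K$ be the least constant such that $\E_kG_k^p\le K^p\E_kN_n^p$ a.s.\ for all $k$. It is finite by \eqref{eq:crude}. Suppose $K>2$, and put $\varepsilon=1/(K-1)$.

For some $j$, the inequality $\E_jG_j^p>(K-1)^p\E_jN_n^p$ holds with positive probability, and $N_j>0$ where it holds. Restart on a part of this event. With $a=\|Y_n\|_p$ we then have
\begin{equation}\label{eq:worst}
\|N_n\|_p\le\varepsilon a,\qquad\|G_\tau\|_p\le K\|N_n\|_p\le(1+\varepsilon)a
\end{equation}
for every stopping time $\tau$.

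Let $\tau$ be the first $k$ at which $Y_k/2<N_k<2Y_k$ fails, and let $\tau=n$ if it never fails. Then $\tau\ge1$ and $\tau$ is tame. Multiply \eqref{eq:VI} by $\one_{k\le\tau}U_{k-1}^{1-p}$ and sum. This gives
\[
\E\sum_{k\le\tau}g(Y_n-Y_{k-1})\Delta G_k\ge0 .
\]
By Lemma \ref{lem:sep},
\begin{equation}\label{eq:sum}
ph_+\E\big[Y_n^{p-1}(G_\tau-Y_n)\big]\ge-\int\E\Big[A_\lambda(Y_n)\sum_{k\le\tau}B_\lambda(Y_{k-1})\Delta G_k\Big]\nu(d\lambda).
\end{equation}

We show that the right side is small. Let $Y^\circ=\max_{k<\tau}Y_k$. Since $Y^\circ\le2\overline N$, Doob's inequality gives $\|Y^\circ\|_p\le C\varepsilon a$. Define $d\Q=Y_n\,d\Pp$ and
\[
V_k=\min\{2,\ N_{k\wedge\tau}/Y_{k\wedge\tau}\},
\]
with $V_k=0$ where the denominator vanishes. On $\{k\le\tau\}$ we have
\[
\E_{k-1}[Y_kV_k]=\E_{k-1}\min(2Y_k,N_k)\le N_{k-1}=Y_{k-1}V_{k-1},
\]
so $V$ is a $\Q$-supermartingale with values in $[0,2]$. Moreover $Y_nV_k=\min(2Y_n,G_{k\wedge\tau})$, and hence
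\begin{equation}\label{eq:split}
\sum_{k\le\tau}B_\lambda(Y_{k-1})\Delta G_k=Y_n\sum_{k\le\tau}B_\lambda(Y_{k-1})\Delta V_k+B_\lambda(Y_{\tau-1})(G_\tau-2Y_n)^+ .
\end{equation}

Take $\rho=(p-1)/\beta\ge1$. We have $\E^\Q Y_n^{p-1}=a^p$, and H\"older's inequality gives $\E^\Q(Y^\circ)^{p-1}\le C\varepsilon^{p-1}a^p$. By Lemma \ref{lem:bmo} under $\Q$,
\[
\E^\Q\Big|A_\lambda(Y_n)\sum_{k\le\tau}B_\lambda(Y_{k-1})\Delta V_k\Big|\le C(a^p)^{1-1/\rho}(\varepsilon^{p-1}a^p)^{1/\rho}=C\varepsilon^\beta a^p .
\]
The last term of \eqref{eq:split} contributes at most $a^{p-1-\beta}\|Y^\circ\|_p^\beta\|G_\tau\|_p\le C\varepsilon^\beta a^p$. Since $\beta\ge\beta_0$, the right side of \eqref{eq:sum} is at least $-C\varepsilon^{\beta_0}a^p$. Together with \eqref{eq:worst} this gives
\[
\E\big[G_\tau^p-Y_n^p-pY_n^{p-1}(G_\tau-Y_n)\big]\le C\varepsilon^{\beta_0}a^p .
\]

The integrand is nonnegative by convexity. If $Y_k/2<N_k<2Y_k$ fails at $\tau$, then $G_\tau\le Y_n/2$ or $G_\tau\ge2Y_n$, and the integrand is at least $cY_n^p$. Otherwise $\tau=n$ and $Y_n<2N_n$. Therefore
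\[
a^p=\E Y_n^p\le C\varepsilon^{\beta_0}a^p+(2\varepsilon a)^p .
\]
So $\varepsilon\ge c$, which bounds $K$ in terms of $h$ alone.
\end{proof}

\subsection{Details of the estimate for small risk}

The second step shows that the equilibrium has little risk whenever the competitor has very little. We measure the competitor's risk by the remaining range
\[
O_k=\max_{j\ge k}N_j-\min_{j\ge k}N_j ,
\]
because it decreases along every path.

Call date $k$ \emph{calm} if $\E_k|N_n-1|^p<2^{-p}$. At a calm date $|N_k-1|<\frac12$ and $\E_kN_n^p<(3/2)^p$, so $H_k\le3^pC_1$ by Proposition \ref{prop:large}. By the maximal inequality,
\begin{equation}\label{eq:calm}
\Pp(\text{some date is not calm})\le2^p\|N_n-1\|_p^p .
\end{equation}

\begin{prop}\label{prop:small}
For every $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $h$ and $\delta$, such that for all $k$,
\[
\E_kh(S_k)\le\E_k\big[\delta N_n^p+C_\delta O_k^p\big].
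\]
\end{prop}

\begin{proof}
For $\eta\in(0,\frac12)$ put $\Theta_k=N_n^p+\eta^{-p}O_k^p$. Let $K$ be the least constant such that $\E_kh(S_k)\le K\E_k\Theta_k$ a.s.\ for all $k$. Then $K\le C_1$. We assume $K>\delta$ and reach a contradiction when $\eta$ is small in terms of $h$ and $\delta$. This proves the proposition with $C_\delta=\delta\eta^{-p}$. In this proof, constants and bounds written $o(1)$ as $\eta\downarrow0$ depend only on $h$ and $\delta$.

\emph{Step 1: restarting.} Restart on an event where $\E_jh(S_j)>(1-\eta)K\E_j\Theta_j$. Since $\Theta$ decreases, for every stopping time $\tau$ we have
\[
(1-\eta)K\,\E\Theta_0\le\E h(S_0)\le C_1\E N_n^p,\qquad\E h(S_\tau)\le K\,\E\Theta_0 .
\]
As $|N_n-1|\le O_0$, the first chain gives $\eta^{-p}\E O_0^p\le C(1+\E O_0^p)$. For small $\eta$ it follows that
\[
\|N_n-1\|_p\le C\eta,\qquad\delta/2\le\E h(S_0)\le C,\qquad\E h(S_\tau)\le\E h(S_0)+C\eta .
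\]

Let $\tau$ be the first $k$ such that $k$ is not calm, or $|Y_k-1|\ge\frac12$, or $H_k\le\delta/8$. Since $H_n=0$, we have $\tau\le n$, and $\tau$ is tame. Proposition \ref{prop:energy} now gives
\begin{equation}\label{eq:two}
\E\sum_{1\le k\le\tau}|\chi(S_k)-\chi(S_{k-1})|^2\le C\eta,\qquad\E h(S_\tau)\ge\delta/2-C\eta .
\end{equation}

\emph{Step 2: removing the competitor.} Put
\[
\psi_k=\E_k|\chi(R_k-1)-\chi(Z_kR_k-1)|^2 .
\]
By homogeneity,
\[
N_{k-1}^{p/2}\big[\chi(R_k-1)-\chi(Z_kR_k-1)\big]=\chi(S_k)-\chi(S_{k-1})-\big(N_k^{p/2}-N_{k-1}^{p/2}\big)\chi(R_k-1).
\]
If $k\le\tau$ then $N_{k-1}>\frac12$, and if $k$ is calm then $\E_k|\chi(R_k-1)|^2\le CH_k\le C$. Also, \eqref{eq:breg} and the martingale property give
\[
\E\sum_k\big(N_k^{p/2}-N_{k-1}^{p/2}\big)^2\le C(\E N_n^p-1)\le C\eta .
\]
With \eqref{eq:two} we obtain
\begin{equation}\label{eq:psi}
\E\sum_{1\le k\le\tau}\one_{\{k\text{ calm}\}}\psi_k\le C\eta .
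\end{equation}

\emph{Step 3: lower bounds for $\psi_k$.} Let $z_k=\min(1,|Z_k-1|)$. We claim that
\begin{equation}\label{eq:low}
\psi_k\ge c\,z_k^{\max(p,2)}\ \text{ for all }k,\qquad\psi_k\ge c\,z_k^2\ \text{ for }k<\tau .
\end{equation}
For $x\ge\frac12$ the function $z\mapsto(|x-1|+xz)^{p-2}z^2$ is increasing. Hence \eqref{eq:breg} gives
\[
|\chi(x-1)-\chi(Z_kx-1)|^2\ge c\,(|x-1|+xz_k)^{p-2}x^2z_k^2 .
\]
The right side is at least $c\,x^pz_k^{\max(p,2)}$; for $p<2$ this uses $|x-1|\le x$. Since $\E_kR_k=1$, we have $\E_k[R_k^p;R_k\ge\frac12]\ge2^{-p}$. This proves the first claim, and the second when $p\le2$.

When $p>2$, the right side is also at least $c\,((x-1)^+)^pz_k^2$. Since $R_k\ge0$,
\[
\E_k((R_k-1)^-)^p\le\E_k(R_k-1)^-=\E_k(R_k-1)^+\le\big(\E_k((R_k-1)^+)^p\big)^{1/p}.
\]
So $H_k>\delta/8$ forces $\E_k((R_k-1)^+)^p\ge c$. This completes \eqref{eq:low}.

\emph{Step 4: the equilibrium hardly moves before $\tau$.} Every date before $\tau$ is calm. Treating the term $k=\tau$ separately, we get from \eqref{eq:calm}, \eqref{eq:psi} and \eqref{eq:low} that $\Xi=\sum_{1\le k\le\tau}z_k^2$ satisfies
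\[
\E\,\Xi\le C\eta+(C\eta)^{2/\max(p,2)}+C\eta^p=o(1).
\]
On $\{\Xi<1\}$ we have $[Y]_\tau\le\frac94\Xi$. Also $\|[Y]_n^{1/2}\|_p\le C\|S_0\|_p\le C$. By BDG with exponent one,
\[
\E|Y_\tau-1|\le C(\E\,\Xi)^{1/2}+C\,\Pp(\Xi\ge1)^{1-1/p}=o(1).
\]

If $H_\tau>\delta/8$, then $\tau$ is not calm or $|Y_\tau-1|\ge\frac12$. Hence $\Pp(H_\tau>\delta/8)=o(1)$. By Proposition \ref{prop:large} and $\|N_n-1\|_p\le C\eta$,
\[
\E h(S_\tau)=\E[N_\tau^pH_\tau]\le\frac\delta8\,\E N_n^p+C_1\E\big[N_n^p;\ H_\tau>\delta/8\big]=\frac\delta8+o(1).
\]
This contradicts \eqref{eq:two} for small $\eta$.
\end{proof}

\subsection{Proof of the universal bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $a=\|Y_n-1\|_p$ and $b=\|N_n-1\|_p$. Both are finite. Let $\tau$ be the first $k$ that is not calm or has $|Y_k-1|\ge\frac12$, and let $\tau=n$ if there is none. Then $\tau$ is tame. The maximal inequalities give
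\[
\Pp(\tau<n)\le2^p(a^p+b^p),\qquad\|O_0\|_p\le Cb .
\]
Since $S_n=0$, Proposition \ref{prop:small} yields
\[
\E h(S_\tau)\le\delta\,\E[N_n^p;\tau<n]+C_\delta\,\E O_0^p\le C\delta a^p+C(1+C_\delta)b^p ,
\]
where $C$ does not depend on $\delta$. By Proposition \ref{prop:energy},
\[
\min(h_+,h_-)\,a^p\le C\delta a^p+C(1+C_\delta)b^p+Ca^{p-1}b .
\]
Choose $\delta$ so that $C\delta\le\frac12\min(h_+,h_-)$. Young's inequality then gives $a\le Cb$, which is \eqref{eq:goal}.
\end{proof}

\begin{rem}
Convexity of the sets $\mathcal Z_k$ cannot be dropped. Let $h=|x|^p$ with $p>2$. In each period let the game continue with probability $2^{-p}$, and let all returns be $1$ once it has ended. Offer two returns. Return (a) is $2$ if the game continues, and otherwise is the constant that makes its mean one. Return (b) is $L_k=L+(n-k)/4$ on an event of probability $1/L_k$ on which the game ends, and is zero elsewhere. In period $n$ only (b) is offered.

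Return (b) has risk at most $1+(L_{k+1}-\frac34)^p/L_{k+1}$. Return (a) followed by (b) has risk at least $(L_{k+1}-\frac12)^p/L_{k+1}$. For large $L$ every self therefore takes (b), and the equilibrium risk is of order $n^{p-1}$. Committing to (a) until the last period has risk $O(n)$.
\end{rem}

\subsection{Conditions for existence and uniqueness}

\begin{prop}\label{prop:exist}
Suppose that for each $k$:
\begin{enumerate}
\item[(a)] $\one_FZ+\one_{F^c}Z'\in\mathcal Z_k$ whenever $Z,Z'\in\mathcal Z_k$ and $F\in\mathcal G_{k-1}$;
\item[(b)] $\mathcal Z_k\cap L^p$ is closed in $L^p$;
\item[(c)] $\E_{k-1}Z^p$ is bounded for some $Z\in\mathcal Z_k$.
\end{enumerate}
Then there is exactly one equilibrium. The conditions hold for every finite set of review dates in every market with $|\theta|$ bounded away from zero.
\end{prop}

\begin{proof}
Suppose $Z_{k+1},\dots,Z_n$ have been determined and $H_k$ is bounded. Then $\E_kR_k^p$ is bounded and at least $1$. So $Z\mapsto\E h(ZR_k-1)$ is continuous, coercive and strictly convex on $L^p(\mathcal G_k)$, and it has a unique minimizer $Z_k$ in $\mathcal Z_k\cap L^p$. By (a), this minimizer satisfies \eqref{eq:eq}. By (c), any solution of \eqref{eq:eq} has bounded $H_{k-1}$, so it lies in $L^p$ and equals $Z_k$. Backward induction proves the first assertion.

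In a market, (a) is clear. For (b), convergence of terminal values in $L^p$ implies, by Doob and BDG, convergence of $Y$ and $u$ in $dt\otimes\Pp$-measure. Hence \eqref{eq:adm} passes to the limit. For (c), take $u=(\mu-r)Y\theta/|\theta|^2$.
\end{proof}

\section{Two-sided loss functions under continuous review}

\subsection{Definition of equilibrium for this section}

We now let every instant be a review date. Fix a market, and let $\Pi_t$ be the orthogonal projection onto the vectors orthogonal to $\theta_t$. Call an admissible $Y$ with $Y_0=1$ \emph{regular} if it is strictly positive and $H_t=J(t;Y)/Y_t^p$ is bounded. Write $dY=Y\alpha^\top dW$.

For $v\in\R^d$, let $Y^{t,\varepsilon,v}$ be obtained by replacing $\alpha_s$ with $\alpha_s+\Pi_sv\,\one_{[t,t+\varepsilon)}(s)$. Put $d\Q=Y_T\,d\Pp$ and $W^\Q=W-\int\alpha\,ds$. Then $Y^{t,\varepsilon,v}=Y\mathcal U$, where $\mathcal U$ is the stochastic exponential of $\int\one_{[t,t+\varepsilon)}(\Pi v)^\top dW^\Q$. Since $\mathcal U$ is a $\Q$-martingale, $Y^{t,\varepsilon,v}$ is admissible.

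\begin{defn}\label{def:cont}
A regular $Y$ is a \emph{continuous-review equilibrium} if for all $t<T$, all $v\in\R^d$ and every sequence $\varepsilon\downarrow0$,
\[
\liminf\frac{J(t;Y^{t,\varepsilon,v})-J(t;Y)}{\varepsilon}\ge0\quad\text{a.s.}
\]
\end{defn}

\begin{thm}\label{thm:cont}
Let $h$ be two-sided with $p\ge2$. In any market, every continuous-review equilibrium $Y$ satisfies $J(t;Y)\le C\,J(t;N)$ a.s., for every $t$ and every $N$ admissible on $[t,T]$ with $N_t=Y_t$. The constant depends only on $h$. In particular it does not depend on the bound for $H$.
\end{thm}

We use the self-improvement of reverse H\"older inequalities \cite[Chapter 3]{Kaz}.

\begin{fact}\label{fact}
Let $Y$ be a strictly positive continuous martingale on $[0,T]$, and let $p>1$. If $\E_\tau(Y_T/Y_\tau)^p$ is bounded uniformly over stopping times $\tau$, then the same holds with some exponent $q>p$.
\end{fact}

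Fix a regular $Y$ and such a $q$. Then $\overline Y=\sup_tY_t$ lies in $L^{q-1}(\Q)$. Add to $\nu$ one atom with $\beta=0$ that represents the term $g(x)$, so that $g(x-y)=\int A_\lambda(x)B_\lambda(y)\,\nu(d\lambda)$. By martingale representation under $\Q$,
\[
A_\lambda(Y_T)=\E^\Q A_\lambda(Y_T)+\int_0^T(\zeta^\lambda_t)^\top dW^\Q_t ,
\]
with $\zeta$ jointly measurable. If $\beta=p-1$, then $\zeta^\lambda=0$. Otherwise BDG shows that
\begin{equation}\label{eq:zeta}
\Big(\int_0^T|\zeta_t^\lambda|^2dt\Big)^{1/2}\ \text{ is bounded in }L^{(q-1)/(p-1-\beta)}(\Q),\text{ uniformly in }\lambda .
\end{equation}
In particular $\zeta\in L^\rho(\nu\otimes dt\otimes\Q)$ for some $\rho>1$. Define
\[
\Lambda_t=\int B_\lambda(Y_t)\,\Pi_t\zeta_t^\lambda\,\nu(d\lambda).
\]

\subsection{A necessary equilibrium condition}

\begin{prop}\label{prop:foc}
If $p\ge2$ and $Y$ is a continuous-review equilibrium, then $\Lambda=0$ a.e.
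\end{prop}

\begin{proof}
In this proof constants may depend on $Y$. Let $|v|\le1$ and $\varepsilon\le1$, and put $R=Y_T/Y_t$. Then
\[
J(t;Y^{t,\varepsilon,v})-J(t;Y)=Y_t\,\E_t^\Q\big[g(Y_T-Y_t)(\mathcal U_T-1)\big]+Y_t^p\,\E_tD(R\,\mathcal U_T-1,R-1).
\]
Since $p\ge2$, \eqref{eq:breg} bounds the last integrand by
\[
CR(1+R)^{p-1}\big(|\mathcal U_T-1|^2+|\mathcal U_T-1|^p\big).
\]
For each finite $m$, the conditional $L^m(\Q)$ norm of $\sup_s|\mathcal U_s-1|$ is at most $C_m|v|\sqrt\varepsilon$. Also $\E_t^\Q R^{q-1}\le C$. By H\"older's inequality, the last term is at most $CY_t^p|v|^2\varepsilon$.

For the first term, extend $\zeta$ by zero beyond $T$. As $\varepsilon\downarrow0$,
\[
\frac1\varepsilon\E_t^\Q\big[A_\lambda(Y_T)(\mathcal U_T-1)\big]=\frac1\varepsilon\E^\Q_t\int_t^{t+\varepsilon}\mathcal U_s\,v^\top\Pi_s\zeta_s^\lambda\,ds\longrightarrow v^\top\Pi_t\zeta_t^\lambda
\]
in $L^1(\nu\otimes dt\otimes\Q)$. Indeed, H\"older's inequality allows us to replace $\mathcal U_s$ by $1$, translation in time is continuous in $L^1$, and $\E^\Q_t$ is a contraction. Along a subsequence, the convergence holds in $L^1(\nu)$ for a.e.\ $(t,\omega)$.

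Since $B_\lambda(Y_t)$ is bounded in $\lambda$, Definition \ref{def:cont} gives
\[
Y_t\,v^\top\Lambda_t+CY_t^p|v|^2\ge0\quad\text{a.e.}
\]
This holds simultaneously for all rational $v$ in the unit ball, so $\Lambda=0$.
\end{proof}

\subsection{Details of the passage to continuous time}

For $N$ admissible on $[s,T]$, put $R_t=Y_T/Y_t$, $G_t=N_tR_t$ and $S_t=G_t-N_t$. The next result replaces \eqref{eq:VI}.

\begin{prop}\label{prop:mesh}
Let $p>1$, and let $Y$ be regular with $\Lambda=0$. Let $\tau\ge s$ be a stopping time such that $U=N/Y$ is bounded on $[s,\tau]$. For a partition $(t_k)$ of $[s,T]$ put $\tau_k=t_k\wedge\tau$. As the mesh tends to zero,
\[
\sum_k\E\Big|\E_{\tau_{k-1}}\big[g(S_{\tau_{k-1}})(G_{\tau_k}-G_{\tau_{k-1}})\big]\Big|\longrightarrow0 .
\]
\end{prop}

\begin{proof}
Write $dN=u^\top dW$. By It\^o's formula, $dU=\xi^\top dW^\Q$ with $\xi=(u-N\alpha)/Y$. By \eqref{eq:adm}, $\xi^\top\theta=0$, so $\xi=\Pi\xi$. Since $U$ is bounded up to $\tau$, the variable $\int_s^\tau|\xi|^2dt$ has all moments under $\Q$.

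The expression in square brackets equals
\[
U_{\tau_{k-1}}^{p-1}\,Y_T\,g(Y_T-Y_{\tau_{k-1}})\,(U_{\tau_k}-U_{\tau_{k-1}}).
\]
Change the measure to $\Q$, separate the variables, and subtract $\xi^\top\Lambda=0$. The sum is then at most a constant times
\[
\E^\Q\sum_k\int_{\tau_{k-1}}^{\tau_k}\int\big|B_\lambda(Y_{\tau_{k-1}})-B_\lambda(Y_t)\big|\,|\xi_t|\,|\zeta_t^\lambda|\,\nu(d\lambda)\,dt .
\]
The integrand tends to zero by continuity. It is dominated by $2\overline Y^{\,\beta}|\xi||\zeta^\lambda|\one_{[s,\tau]}$. This is integrable by \eqref{eq:zeta} and H\"older's inequality, because $(p-1)/(q-1)<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
By Proposition \ref{prop:foc}, $\Lambda=0$. Localize to events in $\mathcal F_t$ on which $J(t;N)$, $Y_t$ and $1/Y_t$ are bounded. We then follow the proofs of Propositions \ref{prop:large} and \ref{prop:small} and of Theorem \ref{thm:main}, letting the date range over $[t,T]$. Three points have to be checked.

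First, regularity bounds $\E_sG_s^p$ by a finite multiple of $\E_sN_T^p$. This replaces \eqref{eq:crude}, whose only role was to give integrability and $K<\infty$. We restart only on events where $Y_s$ and $N_s$ are bounded and bounded away from zero.

Second, in a Brownian filtration the optional projection of a continuous process with integrable supremum is continuous. Hence $H_s$, $\E_sG_s^p$ and $\E_s\Theta_s$ have continuous versions. The inequalities defining $K$ therefore hold at stopping times, and each of the three stopping rules defines the hitting time $\tau$ of a closed set, capped at $T$.

Third, once $\tau$ is fixed, sample all processes at $\tau_0,\tau_1,\dots$ and finally at $T$. In the sampled filtration, the first index with $t_k\ge\tau$ is a tame stopping time. It corresponds to the time $\tau$, and the stopping rule is not triggered at any earlier index. The discrete estimates used \eqref{eq:VI} only in Proposition \ref{prop:energy} and in \eqref{eq:sum}. In both places it was summed up to this index with weights between $0$ and $3^{p-1}$. Apply Proposition \ref{prop:mesh} to $N$ multiplied by the indicator of the conditioning event. It shows that both inequalities hold with an additive error that tends to zero with the mesh.

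In the proof of Proposition \ref{prop:small}, choose the mesh so that this error is at most $\eta$. In the other two proofs, let it tend to zero. No constant depends on the partition, and the theorem follows.
\end{proof}

The restriction $p\ge2$ was used only in Proposition \ref{prop:foc}. For $1<p<2$, the same bound holds for every regular $Y$ that satisfies $\Lambda=0$.

\section{Loss function $h(x)=x^2$ and one-sided loss functions}

If $h(x)=x^2$, then \eqref{eq:eq} reads $\E_{k-1}R_{k-1}^2\le\E_{k-1}(Z'R_k)^2$, because all returns have mean one. Hence $\E G_{k-1}^2\le\E G_k^2$ for every $k$, and so $\E Y_n^2\le\E N_n^2$. This is ordinary dynamic programming, and it proves Theorem \ref{thm:tri}(i).

\subsection{Construction of the markets}

Take $d=1$, $\sigma=1$ and $\mu=0$, with reviews at the integers. The sign of $W_k-W_{k-1}$ is the $k$-th \emph{coin}. Each period is of one of two types, chosen according to the past.

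In a \emph{free} period $r=\theta=0$. By martingale representation, every nonnegative return with conditional mean one is available.

In a period \emph{forced} to give $Z$, the variable $Z$ is a strictly positive function of $W_k-W_{k-1}$ with mean one. Write $\E_tZ$ as the stochastic exponential of $\int\kappa\,dW$, and put
\[
\theta=\frac1{1+|\kappa|},\qquad r=-\frac{\kappa}{1+|\kappa|}.
\]
Then \eqref{eq:adm} says $u=\kappa Y$, so $Z$ is the only available return. All coefficients are bounded by one. To \emph{stop} means to force all later returns to be $1$.

\subsection{A market with three periods}

Let $p>1$, $L>0$ and $0<\varepsilon<\min(1,1/L)$. Period 1 is forced to give $L$ with probability $\varepsilon$ and $(1-\varepsilon L)/(1-\varepsilon)$ otherwise. In the second case we stop. In the first case period 2 is free. If the second coin is tails, we stop. If it is heads, period 3 is forced to give $\frac12$ or $\frac32$ according to the third coin.

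Suppose the return in period 2 is $z\in[0,2]$ on heads and $2-z$ on tails. Define
\[
f_y(z)=\tfrac14h(z/2-y)+\tfrac14h(3z/2-y)+\tfrac12h(2-z-y).
\]
The second self has risk $f_1(z)$ per unit of wealth, and the risk at time $0$ is
\begin{equation}\label{eq:three}
(1-\varepsilon)\,h\Big(\frac{\varepsilon(1-L)}{1-\varepsilon}\Big)+\varepsilon L^pf_{1/L}(z).
\end{equation}
By Jensen's inequality, averaging a general return given $\mathcal F_1$ and the second coin increases neither risk. The function $f_1$ is strictly convex on $[0,2]$, also for one-sided $h$. Let $z^*$ be its minimizer. Then an equilibrium exists, and every equilibrium has risk at least \eqref{eq:three} with $z=z^*$. A committed investor may choose any $z$.

\begin{prop}
If $h$ is two-sided, $p>1$ and $\mathcal P(h)=1$, then $h$ is a multiple of $x^2$.
\end{prop}

\begin{proof}
We have $f_1'(0)<0<f_1'(2)$, so $0<z^*<2$. If $\mathcal P(h)=1$, then $z^*$ minimizes $f_y$ for every $y>0$. Hence
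\[
\tfrac14g(z^*/2-y)+\tfrac34g(3z^*/2-y)=g(2-z^*-y),\qquad y>0 .
\]
For large $y$ this reads
\[
\tfrac14(y-z^*/2)^{p-1}+\tfrac34(y-3z^*/2)^{p-1}=(y-2+z^*)^{p-1}.
\]
Expansion at infinity gives $2-z^*=5z^*/4$. The last display is then a case of equality in Jensen's inequality, which forces $p=2$. Taking $y=5z^*/4$ in the first display gives $h_+=h_-$.
\end{proof}

\begin{prop}
If $p>1$ and $h_+h_-=0$, then $\mathcal P(h)=\infty$.
\end{prop}

\begin{proof}
For $h=(x^-)^p$, take $L=\frac32$ and $z_0=\frac43$. Then $f_{1/L}$ vanishes at $z_0$ and nowhere else, while
\[
f_1'(z_0)=p\,3^{1-p}\big(\tfrac12-\tfrac18\big)\ne0 .
\]
For $h=(x^+)^p$, take $L=\frac56$ and $z_0=\frac45$. Again $f_{1/L}$ vanishes only at $z_0$, while
\[
f_1'(z_0)=p\,5^{1-p}\big(\tfrac38-\tfrac12\big)\ne0 .
\]
In both cases $z^*\ne z_0$. By \eqref{eq:three}, every equilibrium has risk at least $c\varepsilon$, whereas commitment to $z_0$ has risk at most $C\varepsilon^p$ for small $\varepsilon$. Let $\varepsilon\downarrow0$.
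\end{proof}

\section{Loss function $h(x)=x^-$ for shortfall}

If $p=1$ and $\xi$ has conditional mean zero, then $\E_kh(\xi)=\frac12(h_++h_-)\E_k|\xi|$. So all losses of degree one give the same problem as $x^-$. The following result completes Theorem \ref{thm:tri} and gives the exact order of growth in the number of reviews.

\begin{thm}
Let $h(x)=x^-$. In a review problem with $n$ periods, the risk of any equilibrium at time $0$ is at most $2n$ times that of any plan. For every even $n$ there is a market with $n+1$ periods whose unique equilibrium has at least $n/32$ times the precommitted risk.
\end{thm}

\begin{proof}
In the notation of Section 3, \eqref{eq:eq} gives
\[
\E|S_{k-1}|\le\E|S_k+\Delta N_k|\le\E|S_k|+2\,\E|N_n-1| .
\]
Summing over $k$ proves the first assertion.

For the second, put $\varepsilon=2^{-n}$ and $x_k=1-\varepsilon+\varepsilon2^k$, so that $1\le x_k\le2$ for $0\le k\le n$. Let $F_k$ be the event that the first $k$ coins are heads. We stop after the first tail. On $F_{k-1}$, with $k\le n$, consider the return
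\[
Z'_k=\begin{cases}x_k/x_{k-1}&\text{on heads},\\(1-\varepsilon)/x_{k-1}&\text{on tails},\end{cases}
\]
which has mean one. Period $k$ is forced to give $Z'_k$ if $k$ is odd, and it is free if $k$ is even. On $F_n$, period $n+1$ is forced to give $\exp(W_{n+1}-W_n-\frac12)$.

A committed investor can take $Z'_k$ in the free periods too. She ends with $1-\varepsilon$ outside $F_n$, so her risk is at most $\varepsilon+\Pp(F_n)=2\varepsilon$.

We show by backward induction that the only equilibrium return in a free period is $1$. After tails the remaining return is $1$. After heads it is a variable $R$ of mean one, whose conditional law is fixed and charges every interval of $(0,\infty)$. Hence $\varphi(z)=\E[\,|zR-1|\mid\text{heads}]$ is strictly convex and $1$-Lipschitz on $[0,\infty)$. It follows that $\varphi(z)+|z-1|>\varphi(1)$ for $z\ne1$.

Suppose a return $Z$ has conditional mean $z$ on heads, and so $2-z$ on tails. By Jensen's inequality,
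\[
\E_{k-1}|ZR_k-1|\ge\tfrac12\varphi(z)+\tfrac12|z-1|\ge\tfrac12\varphi(1).
\]
Equality holds throughout exactly when $Z=1$. This proves the claim.

For odd $k<n$, the event $F_k\setminus F_{k+1}$ has probability $2^{-k-1}$. On it the equilibrium ends with
\[
Y_T\ge x_k/x_{k-1}\ge1+\varepsilon2^{k-2}.
\]
There are $n/2$ such events and they are disjoint. Therefore
\[
\E(Y_T-1)^-=\E(Y_T-1)^+\ge\frac n2\cdot\frac\varepsilon8=\frac n{32}\cdot2\varepsilon .\qedhere
\]
\end{proof}

\section{Conclusion}

Among the losses \eqref{eq:h}, an equilibrium with finitely many reviews is within a universal factor of the precommitted moving target optimum exactly when the loss is two-sided and has degree greater than one. For these losses, neither a long horizon nor frequent review can make the factor large. For semivariance the guarantee fails with three periods, and for shortfall the worst ratio grows linearly with the number of reviews.

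Two questions are left open. Our proof does not give the best constant, and it would be useful to know $\mathcal P(x^4)$. Also, Theorem \ref{thm:cont} bounds every regular continuous-review equilibrium, but we have proved existence only for finitely many review dates.

\end{document}
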